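# An Optimal Lower Bound for Randomized Matrix-Free Methods on Convex Quadratic Cone Programs of Quasipolynomial and Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is proved for methods that access the Hessian of a convex quadratic cone program with bounded constraints only through matrix-vector products. The error is compared with the curvature $C_X$ of the objective on the feasible set $X$, the affine-invariant constant in the Frank–Wolfe bound $2C_X/(k+2)$. For all large $k$, every randomized method that uses $k$ products and returns a feasible point has error $\Omega(C_X/k)$, with probability at least $0.9$, on some second-order cone program with $k^{O(\log k)}$ variables. The same holds on some semidefinite program of order $k^{O(1)}$. The method may know the constraints and compute with them without limit. Both statements remain true for $k$ rounds of polynomially many products each. The feasible sets come from error-correcting codes whose distance has a short linear or sum-of-squares certificate. Whether polynomial size suffices for second-order cones is left open.

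## 1. Introduction

We study the convex quadratic second-order cone programming (CQSOCP) problem with bounded constraints

$$
\min\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in K,\quad l\le x\le u. \tag{1}
$$

Here $x\in\mathbb R^n$, the matrix $Q$ is symmetric positive semidefinite, and $K$ is a product of second-order cones

$$
K^{n_i}=\{(x_1,x_0)\in\mathbb R^{n_i-1}\times\mathbb R:\ \|x_1\|\le x_0\}.
$$

All norms of vectors are Euclidean, and $X$ denotes the feasible set. We also study the convex quadratic semidefinite programming (CQSDP) problem with bounded constraints. It has the form (1), with $x$ a symmetric matrix of order $n$, $K$ the positive semidefinite cone $\mathbb S^n_+$, and entrywise bounds.

Problem (1) arises as a subproblem in nonlinear second-order cone programming [1, 2]. Interior-point solvers handle it by factoring $Q$ and solving large linear systems. To avoid this cost, Mu and Zhang [1] adapted an alternating direction method for semidefinite programs [3] so that it needs only projections and matrix-vector products. They proved convergence, and their experiments show iteration counts that grow slowly with $n$. This raises the question of how many products with $Q$ are necessary, and how that number depends on $n$.

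An answer that does not depend on the choice of coordinates can be given in terms of the curvature

$$
C_X=\max_{x,x'\in X}(x-x')^TQ(x-x'). \tag{2}
$$

With $k$ products, the Frank–Wolfe method has error at most $2C_X/(k+2)$ on every problem [4, 5]. Accelerated methods have error $O(C_X/k^2)$ on an ellipsoid and $O(C_X\log n/k^2)$ on a simplex [6]. Affine-invariant accelerated bounds for general sets contain an additional regularity constant of the set [7]. One may hope that, for a quadratic objective and a feasible set with a short conic description, acceleration always costs at most a power of $\log n$.

The published lower bounds do not exclude this. Those for quadratics and linear systems in Euclidean geometry [8–12] are consistent with the rate $1/k^2$. Guzmán and Nemirovski [13] proved that the rate $1/k$ is nearly optimal for smooth convex functions on a box, and randomized and parallel methods are treated in [14]. The hard functions in these works are not quadratic. Lower bounds for Frank–Wolfe-type methods [5, 15] restrict the access to $X$ to linear minimization. Recent matrix-vector bounds concern games on simplices and Euclidean balls [16–18], or quadratics with bounded spectral norm on $\ell_p$ balls [19].

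In this paper, we show that the hope is false. For all large $k$, every randomized method with $k$ rounds of $p$ products and a feasible output has error at least $C_X/(2304(k+2))$, with probability at least $0.9$, on

- some CQSOCP problem with $n\le(kp)^{O(\log(kp))}$, whose feasible set is a polytope, and
- some CQSDP problem with $n\le(kp)^{O(1)}$.

This matches the Frank–Wolfe bound up to an absolute constant. Consequently, a guarantee of the form $\varphi(n)C_X/k^2$ requires $\varphi(n)\ge e^{\Omega(\sqrt{\log n})}$ for CQSOCP and $\varphi(n)\ge n^{\Omega(1)}$ for CQSDP. Since $p$ may be any power of $k$, the bound also covers block methods and preconditioners computed from random sketches of that size. It does not cover methods that read or factor $Q$.

The objective is a perturbation of the classical chain quadratic $\sum_t(z_t-z_{t-1})^2$ of [8, 9]. If the $z_t$ range independently over $[0,1]$, a chain of length $T$ has curvature of order $T$. If the constraints force $z_t$ to be almost nonincreasing in $t$, the curvature is bounded. The main difficulty is that one short list of constraints must force this for exponentially many hidden chains at once. We let $z_t$ measure agreement with an encoding of the first $t$ blocks of a hidden word, in the spirit of tree codes [20]. The constraints then only have to certify the distance of the code. Low-rank Gaussian noise hides the word from randomized queries.

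## 2. The Matrix-Free Methods and the Feasible Sets

In this section, we define the methods under study and give a general construction of feasible sets.

### 2.1. The Methods

A *$(k,p)$-method* is given $c$ and all the constraint data. In each of $k$ rounds it chooses $p$ arbitrary real vectors and receives their exact products with $Q$. It then returns a point $\hat x\in X$. Its choices are measurable functions of an independent random seed and of the earlier answers, defined for every possible sequence of answers. There is no other restriction.

In particular, projections onto $X$ are free, and a priori bounds on $C_X$ or $\|Q\|$ can be built into the method. A method with infeasible iterates, such as that of [1], is covered once its output is mapped to $X$ by any rule.

For a least-squares objective $\frac12\|Bx-g\|^2$ we allow stronger access. A *two-sided $(k,p)$-method* is given $g$ and the constraints. In each round it obtains $p$ products with $B$, and then $p$ products with $B^T$, which may depend on the former. With $Q=B^TB$ and $c=-B^Tg$, a two-sided $(k+1,p)$-method can simulate any $(k,p)$-method. The extra round computes $c$.

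### 2.2. The Feasible Sets

We use relaxations of Sherali–Adams and Lasserre type [21, 22]. A *word* is an element $\omega\in\mathbb F_2^N$, and a *view* is a map $V$ from words to a finite set. The *size* $\nu$ of a finite family $\mathcal V$ of views is the sum of the cardinalities of their codomains.

An *atom of degree $r$* is a product of $r$ indicator functions $1[V(\omega)=\sigma]$ with $V\in\mathcal V$, repetitions being allowed. We use two cones of functions of $\omega$:

- $\mathcal L_r$ consists of the nonnegative combinations of atoms of degree $r$.
- $\mathcal S_r$ consists of the sums of squares of linear combinations of such atoms.

Atoms are idempotent, so both cones increase with $r$, and $\mathcal L_r\subset\mathcal S_r$. Moreover,

$$
\mathcal L_r\mathcal L_{r'}\subset\mathcal L_{r+r'},\qquad \mathcal S_r\mathcal S_{r'}\subset\mathcal S_{r+r'}.
$$

Every nonnegative function of $r$ views belongs to $\mathcal L_r$, as one sees by summing over the values of those views.

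Let $n=\nu^3$, and let $\psi(\omega)\in\{0,1\}^n$ list the atoms of degree 3. We treat two cases in parallel.

*The linear case.* Put $x^\omega=\psi(\omega)$ and $X=\operatorname{aff}\{x^\omega\}\cap\mathbb R^n_+$. Write $F\preceq F'$ if $F'-F\in\mathcal L_3$.

*The semidefinite case.* Put $x^\omega=\psi(\omega)\psi(\omega)^T$ and $X=\operatorname{aff}\{x^\omega\}\cap\mathbb S^n_+$. Write $F\preceq F'$ if $F'-F\in\mathcal S_3$.

In both cases $X$ contains every $x^\omega$, and $\preceq$ is transitive and can be summed. The next lemma is the easy direction of the factorization principle of Yannakakis [23].

**Lemma 1.** *If $\chi$ is an affine function and the function $\omega\mapsto\chi(x^\omega)$ is $\succeq0$, then $\chi\ge0$ on $X$. All entries of the points of $X$ lie in $[-1,1]$.*

*Proof.* By assumption, $\chi(x^\omega)=\langle w,x^\omega\rangle$ for all $\omega$, where $w\in\mathbb R^n_+$ or $w\in\mathbb S^n_+$, respectively. The identity extends to the affine hull, and $\langle w,x\rangle\ge0$ on the cone.

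One minus an atom of degree 3 belongs to $\mathcal L_3$. Hence the coordinates, respectively the diagonal entries, of $x\in X$ lie in $[0,1]$. Positive semidefiniteness bounds the other entries. □

Thus $X$ is a feasible set of (1) with all bounds equal to $\pm1$. In the linear case, $K=\mathbb R^n_+$ is a product of cones $K^1$. Cones of any other fixed dimension can be used instead, by taking each variable as the axis coordinate of a cone and fixing the other coordinates to zero.

## 3. Two Codes with Certified Distance

In this section, we construct codes whose distance can be proved in the order $\preceq$.

Let $F_1,\dots,F_L:\mathbb F_2^N\to\mathbb F_2^\ell$ be linear maps. For a reference word $\bar\omega$, put

$$
\delta_i(\omega)=1[\omega_i\ne\bar\omega_i],\qquad E(\omega)=\frac1L\sum_{a=1}^L1[F_a(\omega)=F_a(\bar\omega)]. \tag{3}
$$

An *$(N,\epsilon)$-code* consists of such maps and a family $\mathcal V_0$ of views, containing every $F_a$ and every bit $\omega_i$, such that

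$$
\delta_iE\preceq\epsilon\qquad\text{for all }\bar\omega\text{ and all }i. \tag{4}
$$

The family $\mathcal V_0$ does not depend on $\bar\omega$. Its size $\nu_0$ is the *size* of the code, and $L2^\ell\le\nu_0$. We assume $N\ge2$ and $0<\epsilon<1$.

### 3.1. The Linear Case

We use Reed–Muller codes and the argument of local decoding along lines [24].

**Lemma 2.** *In the linear case there is an $(N,\epsilon)$-code of size $(N/\epsilon)^{O(\log N)}$.*

*Proof.* Let $\mu=\lceil\log_2N\rceil$, and let $q$ be the least power of 2 with $q\ge1+\mu/\epsilon$. Fix distinct points $\zeta_1,\dots,\zeta_N\in\{0,1\}^\mu$. Let $P_\omega$ be the multilinear polynomial over $\mathbb F_q$ that equals $\omega_i$ at $\zeta_i$ and vanishes at the other points of $\{0,1\}^\mu$. Put $F_a(\omega)=P_\omega(a)$ for $a\in\mathbb F_q^\mu$.

As further views take the bits and the univariate polynomials

$$
V_{i,w}(\omega):\ \tau\mapsto P_\omega(\zeta_i+\tau w),\qquad 1\le i\le N,\quad w\in\mathbb F_q^\mu.
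$$

These have degree at most $\mu$, so the size is $O(Nq^{2\mu+1})$.

If $w$ is uniform and $\tau\ne0$ is fixed, then $\zeta_i+\tau w$ is uniform. Therefore $\delta_iE$ is the average over $w$ of

$$
\delta_i\cdot\frac{\#\{\tau\ne0:\ P_\omega(\zeta_i+\tau w)=P_{\bar\omega}(\zeta_i+\tau w)\}}{q-1}. \tag{5}
$$

This is a function of the single view $V_{i,w}$. If $\delta_i=1$, the two univariate polynomials differ at $0$, so they agree at no more than $\mu$ points. Hence (5) is at most $\mu/(q-1)\le\epsilon$, and $\epsilon-\delta_iE\in\mathcal L_1$. □

### 3.2. The Semidefinite Case

We use the expander codes of Sipser and Spielman [25], amplified by walks on the graph [26]. The use of sum-of-squares certificates for the distance of expander codes is due to Jeronimo, Srivastava, and Tulsiani [27]. Here the degree must stay bounded while the walks have logarithmic length.

The following facts are consequences of the Gilbert–Varshamov bound [28] and of Friedman's theorem [29].

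**Lemma 3** (see [28, 29]). *Let $\lambda=1/50$. There are constants $D\ge4$ and $M_0$ with the following properties.*

*(a) There is a binary linear code of length $D$, dimension at least $3D/4$, and minimum distance at least $2\lambda D$.*

*(b) For every $M\ge M_0$ there is a simple $D$-regular graph on $M$ vertices whose normalized adjacency matrix has norm at most $\lambda$ on the orthogonal complement of the constant vector.*

**Lemma 4.** *In the semidefinite case there is an $(N,\epsilon)$-code of size $(N/\epsilon)^{O(1)}$.*

*Proof.* Take the graph of Lemma 3 with $M=\max\{N,M_0\}$. Let $W$ be its normalized adjacency matrix, and let $J$ be the matrix with all entries $1/M$. In this proof, inner products and norms on $\mathbb R^M$ are normalized by averaging over the vertices.

Consider the binary labelings of the edges in which the labels around every vertex form a word of the code in Lemma 3(a). They form a space of dimension at least $MD/2-MD/4\ge N$. Encode $\omega$ linearly into this space so that each bit $\omega_i$ is the label of some fixed edge. Let $U_v(\omega)$ be the tuple of labels around the vertex $v$.

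Let $\tau\ge1$ be an integer, chosen below. The views are the bits and the tuples of the $U_v$ along all walks with at most $2\tau-1$ vertices. The maps $F_a$ are the tuples along walks with exactly $2\tau-1$ vertices. The size is $M\,2^{O(\tau)}$.

Fix $\bar\omega$, put $\phi_v=1[U_v(\omega)\ne U_v(\bar\omega)]$, and let $\bar\phi$ be the average of the $\phi_v$. Both $\bar\phi$ and $1-\bar\phi$ belong to $\mathcal L_1$.

*Step 1.* Let $\eta_{vw}$ be the indicator that the encodings of $\omega$ and $\bar\omega$ differ on the edge $vw$. Then

$$
\phi_v\phi_w-\eta_{vw}\in\mathcal L_2,\qquad \frac1D\sum_{w\sim v}\eta_{vw}-2\lambda\phi_v\in\mathcal L_1.
$$

Averaging gives $\langle\phi,W\phi\rangle-2\lambda\bar\phi\in\mathcal L_2$. The matrix $J+\lambda I-W$ is positive semidefinite and $\|\phi\|^2=\bar\phi$, so $\bar\phi^2+\lambda\bar\phi-\langle\phi,W\phi\rangle\in\mathcal S_1$. Adding, we obtain

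$$
\bar\phi^2-\lambda\bar\phi\in\mathcal S_2. \tag{6}
$$

*Step 2.* Let $\Pi=\operatorname{diag}(1-\phi_v)$, let $\pi_0$ be the vector of ones, and put $\pi_{j+1}=\Pi W\pi_j$. The entry $\pi_j(v)$ is the fraction of the walks with $j$ vertices, starting at $v$, along which $\phi$ vanishes. For $j\le\tau$ it is therefore a linear combination of atoms of degree 1. Joining two walks at their starting vertex shows that $\|\pi_\tau\|^2=E$.

As in [30], write $W=(1-\lambda)J+\lambda H$, where $H=J+(W-J)/\lambda$ has norm at most 1. For $\pi=\pi_j$ with $j<\tau$, we have

$$
\begin{aligned}
\|\Pi W\pi\|^2&=(1-\lambda)\|\Pi J\pi\|^2+\lambda\|\Pi H\pi\|^2-\lambda(1-\lambda)\|\Pi(J-H)\pi\|^2,\\
\|\Pi J\pi\|^2&=(1-\bar\phi)\|\pi\|^2-(1-\bar\phi)\|(I-J)\pi\|^2,\\
\|\Pi H\pi\|^2&=\|\pi\|^2-\langle\pi,(I-H^2)\pi\rangle-\|(I-\Pi)H\pi\|^2.
\end{aligned}
$$

Each subtracted term belongs to $\mathcal S_2$. Hence

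$$
\bigl(1-(1-\lambda)\bar\phi\bigr)\|\pi_j\|^2-\|\pi_{j+1}\|^2\in\mathcal S_2. \tag{7}
$$

*Step 3.* Multiply (7) by $\bar\phi$, multiply (6) by $(1-\lambda)\|\pi_j\|^2$, and add. Both products belong to $\mathcal S_3$, and so

$$
\bar\phi\,\|\pi_{j+1}\|^2\preceq(1-\lambda+\lambda^2)\,\bar\phi\,\|\pi_j\|^2.
$$

Iterating only adds these certificates with positive weights, so their degree does not increase. Thus $\bar\phi E\preceq(1-\lambda+\lambda^2)^\tau$.

The bit $\omega_i$ is part of some $U_v$, whence $M\bar\phi-\delta_i\in\mathcal L_1$. It follows that

$$
\delta_iE\preceq M\bar\phi E\preceq M(1-\lambda+\lambda^2)^\tau.
$$

A choice $\tau=O(\log(N/\epsilon))$ gives (4) and the stated size. □

## 4. The Hard Problems

In this section, we build the feasible set and a random objective for two-sided $(k,p)$-methods. From now on the linear and semidefinite cases are treated together. Asymptotic statements refer to $k\to\infty$ and are uniform in $p$.

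### 4.1. The Feasible Set

Put

$$
T=k+1,\qquad P=pT,\qquad R=2^{14}pT^3,\qquad N=2RT,\qquad \epsilon=\frac1{NT}. \tag{8}
$$

Take the $(N,\epsilon)$-code of Lemma 2 or Lemma 4, with parameters $L,\ell,\nu_0$. Then put

$$
m=4TL(2R+\ell),\qquad \Lambda=T^3Pm,\qquad \kappa=\lceil5\log_2\Lambda\rceil,\qquad S=2^\kappa. \tag{9}
$$

In both cases $\log\Lambda=O(\log^2P)$. For large $k$ we therefore have

$$
\kappa\le2R,\qquad 2Se^R\le2^{2R},\qquad Te^{-P/2}\le\Lambda^{-5/2}. \tag{10}
$$

Split each word into $T$ blocks of $2R$ bits. Let $\omega^{[i]}$ be obtained from $\omega$ by keeping the first $i$ bits and setting the others to zero, and write $\omega^{\le t}=\omega^{[2Rt]}$. The *tag* $\rho_t(\omega)$ consists of the first $\kappa$ bits of block $t$. Define the linear maps

$$
Y_{t,a}(\omega)=\bigl(\rho_t(\omega),F_a(\omega^{\le t})\bigr)\in\Sigma=\mathbb F_2^{\kappa+\ell},\qquad 1\le t\le T,\quad 1\le a\le L.
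$$

Let $\mathcal V$ consist of the following views:

- $V(\omega^{\le t})$, for $V\in\mathcal V_0$ and $1\le t\le T$;
- $Y_{t,a}(\omega^{[i]})$, for all $t$, $a$, and $0\le i\le N$.

Let $X$ be the feasible set of Section 2.2 for this family. We have $\nu\le T\nu_0+T(N+1)L|\Sigma|\le(P\nu_0)^{O(1)}$. Hence

$$
n\le P^{O(\log P)}\ \text{ in the linear case},\qquad n\le P^{O(1)}\ \text{ in the semidefinite case}. \tag{11}
$$

Each function $1[Y_{t,a}(\omega)=\sigma]$ is a coordinate, or a diagonal entry, of $x^\omega$. Let $y_t(x)\in\mathbb R^d$, where $d=L|\Sigma|$, consist of the corresponding entries of $x$ for all pairs $(a,\sigma)$, divided by $\sqrt L$. The map $y_t$ is linear. Put $h_t(\omega)=y_t(x^\omega)$.

**Lemma 5.** *The following statements hold.*

*(a) For $x\in X$ we have $\|y_t(x)\|\le1$. The vectors $(y_1(x),\dots,y_T(x))$, $x\in X$, lie in the convex hull of at most $2^{m/4}$ fixed vectors of norm $\sqrt T$.*

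*(b) The vector $h_t(\omega)$ is a nonnegative unit vector that depends only on $\omega^{\le t}$. It is supported on the pairs $(a,\sigma)$ for which $\sigma$ begins with $\rho_t(\omega)$. If $\omega^{\le t}\ne\bar\omega^{\le t}$, then $\langle h_t(\omega),h_t(\bar\omega)\rangle\le\epsilon$.*

*(c) For every word $\bar\omega$ and every $x\in X$, the numbers $z_0=1$ and $z_t=\langle h_t(\bar\omega),y_t(x)\rangle$ satisfy*

$$
\sum_{t=1}^T(z_t-z_{t-1})^2\le3.
$$

*Proof.* (a) For fixed $t$ and $a$, the entries of $x$ indexed by $\sigma$ are nonnegative. They sum to 1, because they do so at every $x^\omega$. So $(y_t(x))_t$ lies in a product of $TL$ simplices scaled by $L^{-1/2}$. This product has $|\Sigma|^{TL}\le2^{m/4}$ vertices, each of norm $\sqrt T$.

(b) The first assertions follow from the definition. Put

$$
E_t(\omega)=\langle h_t(\bar\omega),h_t(\omega)\rangle=\frac1L\sum_a1[Y_{t,a}(\omega)=Y_{t,a}(\bar\omega)].
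$$

Let $\tilde E_t(\omega)$ be the function $E$ of (3), evaluated at $\omega^{\le t}$ with reference word $\bar\omega^{\le t}$. The functions $E_t$, $1-E_t$, $\tilde E_t$, and $\tilde E_t-E_t$ belong to $\mathcal L_1$. Composing (4) with the map $\omega\mapsto\omega^{\le t}$ gives

$$
\delta_i\tilde E_t\preceq\epsilon,\qquad i\le2Rt. \tag{12}
$$

If $\omega^{\le t}\ne\bar\omega^{\le t}$, one of these $\delta_i$ equals 1, and so $E_t(\omega)\le\tilde E_t(\omega)\le\epsilon$.

(c) Fix $t<T$ and $a$, and put $\eta_i=1[Y_{t,a}(\omega^{[i]})\ne Y_{t,a}(\bar\omega^{[i]})]$. Then $\eta_0=0$. By linearity, $Y_{t,a}(\omega^{[i]})$ is determined by $Y_{t,a}(\omega^{[i-1]})$ and $\omega_i$. Hence $\eta_{i-1}+\delta_i-\eta_i$ is a nonnegative function of two views. Summing over $i\le2Rt$ and averaging over $a$, we get

$$
\sum_{i\le2Rt}\delta_i-(1-E_t)\in\mathcal L_2.
$$

Also $E_t(1-E_{t+1})\in\mathcal L_2$. Together with (12) for $t+1$, these facts give

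$$
E_{t+1}-E_t\ \preceq\ E_{t+1}(1-E_t)\ \preceq\ \tilde E_{t+1}(1-E_t)\ \preceq\ \tilde E_{t+1}\sum_{i\le2Rt}\delta_i\ \preceq\ N\epsilon=\frac1T .
$$

The number $z_t$ is a linear function of $x$ whose value at $x^\omega$ is $E_t(\omega)$. By Lemma 1, on all of $X$ we have

$$
0\le z_t\le1,\qquad z_{t+1}-z_t\le1/T.
$$

The positive increments of the sequence $z_0,\dots,z_T$ thus have sum at most 1. So $\sum_t|z_t-z_{t-1}|\le z_0-z_T+2\le3$, and each term of this sum is at most 1. □

### 4.2. The Objective Function

Draw the following objects independently:

- a uniform word $\omega$;
- vectors $g_1,\dots,g_T$ with law $\mathcal N(0,I_m/m)$;
- matrices $G_1,\dots,G_T\in\mathbb R^{m\times d}$ with independent standard normal entries.

Put $g_{T+1}=0$, $h_t=h_t(\omega)$, and $s=1/(32T\sqrt m)$. Define

$$
B_t=(g_t-g_{t+1})h_t^T+sG_t,\qquad Bx=\sum_{t=1}^TB_ty_t(x),\qquad g=g_1. \tag{13}
$$

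With $z_0(x)=1$ and $z_t(x)=\langle h_t,y_t(x)\rangle$, summation by parts gives

$$
Bx-g=\sum_{t=1}^T\bigl(z_t(x)-z_{t-1}(x)\bigr)g_t+s\sum_{t=1}^TG_ty_t(x). \tag{14}
$$

We shall use the tail bound

$$
\Pr(\chi_j^2>4j')\le2^{j/2}e^{-j'}\le e^{-j'/2},\qquad j\le j', \tag{15}
$$

which follows from $\mathbb E\,e^{\chi^2_j/4}=2^{j/2}$.

**Lemma 6.** *With probability $1-o(1)$,*

$$
\max_{x\in X}\|Bx-g\|\le3,\qquad \min_{x\in X}\|Bx-g\|\le\frac1{16\sqrt T}, \tag{16}
$$

*and every $x\in X$ with $z_T(x)\le1/2$ satisfies $\|Bx-g\|\ge3/(16\sqrt T)$.*

*Proof.* Apply (15) with $j=j'=m$ to each of the vectors in Lemma 5(a), and use convexity. Except with probability $2^{m/4}e^{-m/2}$, the last term of (14) has norm at most

$$
2s\sqrt{mT}=\frac1{16\sqrt T}
$$

for all $x\in X$.

For $\Gamma=[g_1,\dots,g_T]$ we have $\mathbb E\|\Gamma^T\Gamma-I\|_F^2=T(T+1)/m=o(1)$. So, with probability $1-o(1)$, all singular values of $\Gamma$ lie in $[1/2,3/2]$.

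On these two events, Lemma 5(c) gives $\|Bx-g\|\le\frac32\sqrt3+\frac1{16}<3$ on $X$. At $x^\omega$ all $z_t$ equal 1, which gives the second bound in (16).

If $z_T(x)\le1/2$, the Cauchy–Schwarz inequality shows that $\sum_t(z_t-z_{t-1})^2\ge1/(4T)$. The first term of (14) then has norm at least $1/(4\sqrt T)$, and the last assertion follows. □

## 5. The Lower Bound Result

In this section, we show that a method is unlikely to find a point with $z_T>1/2$, and we then state the theorems. The proof combines conditioning of Gaussian matrices [31] with a second moment estimate for likelihood ratios. Both ideas were used for matrix-vector lower bounds in [11].

Put $I_j=\{(j-1)p+1,\dots,jp\}$. In the following game, $\omega$ and the $g_t$ are drawn as in Section 4.2. The vectors $\xi_t^i\in\mathbb R^m$ and $\zeta_t^i\in\mathbb R^d$ are independent standard normal vectors.

**Game I.** The player is told $g_1$. Round $j=1,\dots,k$ consists of four steps.

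*Step 1.* For each $t$, the player chooses vectors $v_t^i\in\mathbb R^d$, $i\in I_j$, such that $v_t^1,\dots,v_t^{jp}$ are orthonormal.

*Step 2.* For $t\ge j$ and $i\in I_j$, the player receives

$$
\alpha_t^i=\langle h_t,v_t^i\rangle(g_t-g_{t+1})+s\xi_t^i. \tag{17}
$$

*Step 3.* The player chooses vectors $w^i\in\mathbb R^m$, $i\in I_j$, such that $w^1,\dots,w^{jp}$ are orthonormal.

*Step 4.* For $t>j$ and $i\in I_j$, the player receives

$$
\beta_t^i=\theta_t^ih_t+s\zeta_t^i,\qquad\text{where }\theta_t^i=\langle g_t-g_{t+1},w^i\rangle. \tag{18}
$$

The player is also told $g_{j+1}$ and block $j$ of $\omega$.

After round $k$, the player returns a point $\hat x\in X$.

**Lemma 7.** *For every two-sided $(k,p)$-method applied to (13), there is a randomized player in Game I for which $(\omega,\hat x)$ has the same law.*

*Proof.* Products with $B$ and $B^T$ can be computed from products with the $B_t$ and the $B_t^T$. Since $kp\le\min\{m,d\}$, we can orthonormalize the queries and add extra ones where necessary. So we may assume that the method asks for $B_tv_t^i$ and $B_t^Tw^i$, for all $t$, with vectors chosen as in Steps 1 and 3.

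Order the queries one after another. At a given moment, let $\Pi_t$ be the orthogonal projection onto the complement of the earlier $v_t^i$, and let $\Pi'$ be that onto the complement of the earlier $w^i$. Condition on $\omega$, all $g_t$, the seed, and the earlier answers.

Under this conditioning, the matrices $\Pi'G_t\Pi_t$ are independent, and each is distributed as $\Pi'G\Pi_t$ for a fresh standard Gaussian matrix $G$. This follows by induction. Each new query reveals the projection of one of these isotropic Gaussian matrices onto a subspace fixed by the past, and the complementary projection is independent of it.

For a new query $v_t^i$, the vector $(I-\Pi')B_tv_t^i$ is determined by the earlier products with $B_t^T$. The remaining part $\Pi'B_tv_t^i$ has the same conditional law as $\Pi'\alpha_t^i$, with $\alpha_t^i$ given by (17). In the same way, $(I-\Pi_t)B_t^Tw^i$ is determined by earlier answers, and $\Pi_tB_t^Tw^i$ has the conditional law of $\Pi_t\beta_t^i$. Thus the method can be simulated from the vectors (17) and (18) for all $t$.

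The game omits (17) for $t<j$ and (18) for $t\le j$. When these vectors are needed, the player already knows $h_t$, $g_t$, and $g_{t+1}$, and can generate them with its own noise. □

Fix a player. **Game II** is obtained from Game I by replacing (17) with $\alpha_t^i=s\xi_t^i$. Put

$$
\gamma=\sqrt{6/S}+Te^{-P/2}.
$$

By (9) and (10), $\gamma\le4\Lambda^{-5/2}$.

**Lemma 8.** *Let $1\le j\le t\le T$. Let $v$ be a vector with $\|v\|\le1$ that the player determines after $j-1$ rounds of Game II. Then $\mathbb E\langle h_t,v\rangle^2\le\gamma$.*

*Proof.* In Game II the vectors $\alpha_t^i$ are pure noise, so we regard them as part of the seed.

*Step 1: the numbers $\theta_r^i$ are small.* Fix $r\ge2$, and condition on all random objects except $g_r$. The vectors $w^i$ with $i\le(r-1)p$ are chosen before $g_r$ is revealed. Each of them depends on $g_r$ only through the inner products $\langle g_r,w^{i'}\rangle$ with $i'<i$. Since they are orthonormal, the numbers $\sqrt m\langle g_r,w^i\rangle$, $i\le(r-1)p$, are independent standard normal variables.

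By (15), except with probability $Te^{-P/2}$, we have $\sum_{i\le(r-1)p}\langle g_r,w^i\rangle^2\le4P/m$ for all $r$. On this event,

$$
\sum_{i\le(r-1)p}(\theta_r^i)^2\le\frac{16P}m=Rs^2\qquad\text{for all }r. \tag{19}
$$

Define **Game III** as Game II with $\theta_r^i$ replaced in (18) by

$$
\bar\theta_r^i=\theta_r^i\cdot1\Bigl[\textstyle\sum_{i'\le i}(\theta_r^{i'})^2\le Rs^2\Bigr].
$$

When run with the same random objects, Games II and III coincide on the event (19). It is therefore enough to prove $\mathbb E\langle h_t,v\rangle^2\le\sqrt{6/S}$ in Game III. In that game, $\sum_i(\bar\theta_r^i)^2\le Rs^2$ always holds.

*Step 2: likelihood ratios.* Condition on the seed, all vectors $g_r$, and the first $j-1$ blocks of $\omega$. The remaining blocks are uniform. The observations in the first $j-1$ rounds are the vectors $\beta_r^i$, and each $\bar\theta_r^i$ is a function of earlier observations.

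For any family of vectors $h=(h_r)_{r\ge j}$, consider the law of the observations when this family is used in (18) for $r\ge j$. Let $\mathbb E_0$ denote expectation when all these vectors are zero. The likelihood ratio with respect to that law is

$$
Z_h=\exp\Bigl(s^{-2}\sum_{r\ge j}\ \sum_{i\le(j-1)p}\bigl[\bar\theta_r^i\langle h_r,\beta_r^i\rangle-\tfrac12(\bar\theta_r^i)^2\|h_r\|^2\bigr]\Bigr),
$$

and $\mathbb E_0Z_h=1$. For two families $h$ and $h'$ with $\langle h_r,h_r'\rangle\ge0$,

$$
Z_hZ_{h'}=Z_{h+h'}\exp\Bigl(s^{-2}\sum_{r,i}(\bar\theta_r^i)^2\langle h_r,h'_r\rangle\Bigr)\le Z_{h+h'}\exp\Bigl(R\sum_{r\ge j}\langle h_r,h'_r\rangle\Bigr). \tag{20}
$$

For a tag value $\rho$, let $Z_\rho$ be the average of $Z_{h(\omega)}$ over the remaining blocks, subject to $\rho_t(\omega)=\rho$. Take two independent words $\omega,\omega'$ with this conditional law. Let $\tau$ be the number of $r\ge j$ with $\omega^{\le r}=\omega'^{\le r}$.

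The condition on the tag has probability $1/S$, so $\Pr(\tau\ge a)\le S\,2^{-2Ra}$ for $a\ge1$. By Lemma 5(b), the last sum in (20) is at most $\tau+T\epsilon$. Using $RT\epsilon\le1$ and (10), we find

$$
\mathbb E_0Z_\rho^2\le e\cdot\mathbb E\,e^{R\tau}\le e\Bigl(1+S\sum_{a\ge1}(2S)^{-a}\Bigr)\le2e<6. \tag{21}
$$

*Step 3: the tag stays hidden.* Let $v_{[\rho]}$ be the part of $v$ on the coordinates with tag $\rho$. By Lemma 5(b), $\langle h_t,v\rangle^2\le\|v_{[\rho_t(\omega)]}\|^2$. Also $\sum_\rho\|v_{[\rho]}\|^2\le1$. Hence, under the conditioning of Step 2,

$$
\mathbb E\langle h_t,v\rangle^2\le\frac1S\,\mathbb E_0\sum_\rho Z_\rho\|v_{[\rho]}\|^2\le\frac1S\,\mathbb E_0\max_\rho Z_\rho\le\frac1S\Bigl(\sum_\rho\mathbb E_0Z_\rho^2\Bigr)^{1/2}\le\sqrt{6/S}.
$$

Averaging over the conditioned variables completes the proof. □

**Lemma 9.** *For every two-sided $(k,p)$-method applied to (13),*

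$$
\Pr\bigl(z_T(\hat x)>1/2\bigr)=o(1),
$$

*uniformly over the methods.*

*Proof.* By Lemma 7, it suffices to consider Game I. In Game II, Lemma 8 with $j=t=T$ and $v=y_T(\hat x)$ gives $\Pr(z_T(\hat x)>1/2)\le4\gamma$.

Let $\mathbb P_{\rm I}$ and $\mathbb P_{\rm II}$ be the joint laws, in the two games, of $\omega$, the $g_t$, the seed, and all answers. The conditional laws of the answers differ only in the means of the Gaussian vectors (17). The chain rule for relative entropy gives

$$
\mathrm{KL}(\mathbb P_{\rm II}\,\|\,\mathbb P_{\rm I})=\frac1{2s^2}\sum_{j=1}^k\sum_{i\in I_j}\sum_{t\ge j}\mathbb E_{\rm II}\bigl[\langle h_t,v_t^i\rangle^2\|g_t-g_{t+1}\|^2\bigr].
$$

There are at most $TP$ terms. In each of them, $\mathbb E\|g_t-g_{t+1}\|^4\le12$, and Lemma 8 gives

$$
\mathbb E_{\rm II}\langle h_t,v_t^i\rangle^4\le\mathbb E_{\rm II}\langle h_t,v_t^i\rangle^2\le\gamma.
$$

By the Cauchy–Schwarz inequality,

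$$
\mathrm{KL}(\mathbb P_{\rm II}\,\|\,\mathbb P_{\rm I})\le\frac{TP}{2s^2}\sqrt{12\gamma}=512\,\Lambda\sqrt{12\gamma}=O(\Lambda^{-1/4})=o(1).
$$

Pinsker's inequality now transfers the bound from Game II to Game I. □

We can now state the main results.

**Theorem 10.** *There are absolute constants $C$ and $k_0$ such that the following holds for all $k\ge k_0$ and $p\ge1$. There is a nonempty feasible set $X$ of each of these two types:*

*(i) a polyhedral feasible set of a CQSOCP problem (1), with $n\le(kp)^{C\log(kp)}$ variables;*

*(ii) a feasible set of a CQSDP problem with bounded constraints, of order $n\le(kp)^C$.*

*For each of these sets and every randomized two-sided $(k,p)$-method, there is a pair $(B,g)$ with $\max_{x\in X}\|Bx-g\|\le3$ for which, with probability at least $0.9$,*

$$
\min_{x\in X}\|Bx-g\|\le\frac1{16\sqrt{k+1}}\qquad\text{and}\qquad\|B\hat x-g\|\ge\frac3{16\sqrt{k+1}}. \tag{22}
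$$

*Proof.* Take the sets of Section 4.1, whose sizes satisfy (11). For large $k$, the events of Lemma 6 and the event $z_T(\hat x)\le1/2$ of Lemma 9 hold together with probability at least $0.9$, over the instance and the seed. By averaging, some fixed instance satisfies the conclusions of Lemma 6 and has $z_T(\hat x)\le1/2$ with probability at least $0.9$ over the seed. This gives (22). □

**Theorem 11.** *There are absolute constants $C$ and $k_0$ such that, for all $k\ge k_0$ and $p\ge1$, there is a feasible set of each of the types (i) and (ii) with the following property. For every randomized $(k,p)$-method there is a convex quadratic $f$ with $C_X\le36$ for which, with probability at least $0.9$,*

$$
f(\hat x)-\min_{x\in X}f(x)\ \ge\ \frac1{64(k+2)}\ \ge\ \frac{C_X}{2304(k+2)}. \tag{23}
$$

*Proof.* Simulate the method by a two-sided $(k+1,p)$-method, and apply Theorem 10 with $k+1$ in place of $k$, enlarging $C$ if necessary. Put $Q=B^TB$ and $c=-B^Tg$. Then $f$ differs from $\frac12\|Bx-g\|^2$ by a constant, and

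$$
C_X=\max_{x,x'\in X}\|B(x-x')\|^2\le36.
$$

By (22), the error is at least $\frac12\cdot\frac{9-1}{256(k+2)}=\frac1{64(k+2)}$. □

The Frank–Wolfe method is a deterministic $(k,1)$-method with error at most $2C_X/(k+2)$ [5]. So (23) is optimal up to the constant factor.

**Corollary 12.** *There is an absolute constant $c_0>0$ with the following property. Let $\delta>0$. Suppose that for all $n$ and $k$ some randomized $(k,1)$-method has error at most*

$$
\varphi(n)\,C_X/k^{1+\delta},
$$

*with probability at least $1/2$, on every feasible CQSOCP problem with bounded constraints and $n$ variables. Then $\varphi(n)\ge\exp(c_0\delta\sqrt{\log n})$ for all sufficiently large $n$. The same assumption for CQSDP problems with bounded constraints of order $n$ implies $\varphi(n)\ge n^{c_0\delta}$ for all sufficiently large $n$.*

*Proof.* Given $n$, take the largest $k$ for which the size bound in Theorem 11, with $p=1$, is at most $n$. Pad the problem to size $n$ with variables fixed to zero. Then $\log k=\Omega(\sqrt{\log n})$ in case (i), and $\log k=\Omega(\log n)$ in case (ii).

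Since $0.9+0.5>1$, the guarantee and (23) hold simultaneously with positive probability. Hence $36\varphi(n)/k^{1+\delta}\ge1/(64(k+2))$, and both assertions follow. □

## 6. Conclusion

We have shown that the rate $C_X/k$ is optimal for randomized matrix-free methods on convex quadratic second-order cone programs of size $k^{O(\log k)}$ and on convex quadratic semidefinite programs of order $k^{O(1)}$. This remains true when each of the $k$ rounds contains polynomially many products. The logarithmic cost of acceleration on the simplex therefore does not extend to general conic feasible sets, even for least squares.

Theorem 10 also applies to the bilinear problem $\min_{x\in X}\max_{\|w\|\le1}w^T(Bx-g)$. On the same sets, with payoffs bounded by 3, it gives a primal error of order at least $1/\sqrt k$.

These are worst-case results. The exponents in the size bounds are very large and have not been optimized. The results do not conflict with Euclidean rates, because $\|Q\|\operatorname{diam}(X)^2$ can be much larger than $C_X$.

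We have not proved that polynomial size suffices for problem (1). Sections 4 and 5 use the codes only through (4) and their size. An $(N,\epsilon)$-code of size $(N/\epsilon)^{O(1)}$ in the linear case would therefore settle this question.

## References

[1] X. Mu and Y. Zhang, "An alternating direction method for convex quadratic second-order cone programming with bounded constraints," *Mathematical Problems in Engineering*, 2015.

[2] H. Kato and M. Fukushima, "An SQP-type algorithm for nonlinear second-order cone programs," *Optimization Letters*, vol. 1, pp. 129–144, 2007.

[3] J. Sun and S. Zhang, "A modified alternating direction method for convex quadratically constrained quadratic semidefinite programs," *European Journal of Operational Research*, vol. 207, pp. 1210–1220, 2010.

[4] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, vol. 3, pp. 95–110, 1956.

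[5] M. Jaggi, "Revisiting Frank–Wolfe: projection-free sparse convex optimization," in *Proceedings of ICML*, 2013.

[6] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, vol. 103, pp. 127–152, 2005.

[7] A. d'Aspremont, C. Guzmán, and M. Jaggi, "Optimal affine-invariant smooth minimization algorithms," *SIAM Journal on Optimization*, vol. 28, 2018.

[8] A. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[10] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Mathematical Programming*, vol. 185, pp. 1–35, 2021.

[11] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proceedings of STOC*, 2018.

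[12] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[13] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, pp. 1–14, 2015.

[14] J. Diakonikolas and C. Guzmán, "Lower bounds for parallel and randomized convex optimization," *Journal of Machine Learning Research*, vol. 21, 2020.

[15] S. Pokutta, "Lower bounds for randomized linear-oracle optimization over strongly convex sets," arXiv:2610.13590, 2026.

[16] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games," arXiv:2412.06990, 2024.

[17] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[18] W. Wu and C. Fang, "Randomized matvec lower bounds for simplex-based matrix games," arXiv:2610.02095, 2026.

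[19] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910, 2026.

[20] L. J. Schulman, "Coding for interactive communication," *IEEE Transactions on Information Theory*, vol. 42, pp. 1745–1756, 1996.

[21] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM Journal on Discrete Mathematics*, vol. 3, pp. 411–430, 1990.

[22] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM Journal on Optimization*, vol. 11, pp. 796–817, 2001.

[23] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *Journal of Computer and System Sciences*, vol. 43, pp. 441–466, 1991.

[24] D. Beaver and J. Feigenbaum, "Hiding instances in multioracle queries," in *Proceedings of STACS*, 1990.

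[25] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Transactions on Information Theory*, vol. 42, pp. 1710–1722, 1996.

[26] M. Ajtai, J. Komlós, and E. Szemerédi, "Deterministic simulation in LOGSPACE," in *Proceedings of STOC*, 1987.

[27] F. G. Jeronimo, S. Srivastava, and M. Tulsiani, "List decoding of Tanner and expander amplified codes from distance certificates," in *Proceedings of FOCS*, 2023.

[28] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.

[29] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Memoirs of the American Mathematical Society*, vol. 195, no. 910, 2008.

[30] E. Rozenman and S. Vadhan, "Derandomized squaring of graphs," in *Proceedings of RANDOM*, 2005.

[31] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Transactions on Information Theory*, vol. 57, pp. 764–785, 2011.
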